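# Flows on a Single Basic Scheme in Generalized Processing Networks

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, each edge may carry at most a given fraction of the flow that leaves its tail. Every flow in such a network with $m$ edges is a sum of at most $2m$ flows on *basic flow distribution schemes*, which play the role of paths. We ask how much of the maximum flow a *single* basic scheme can carry. We assume that, in some maximum flow, no node with a choice handles more flow than the smallest capacity. The worst-case loss is then a factor of $\Theta(m)$ on general graphs and at most $10$ on series-parallel graphs. On acyclic graphs it is $\Theta(\log m)$, provided that the ratios at nodes with a choice are bounded away from one. The upper bound comes from a deterministic rounding procedure whose error does not depend on the depth of the network. The lower bound holds, for every fixed $k\ge2$, even if each choice consists of selecting $k$ out of $k+1$ edges and splitting the flow equally among them.

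## 1 Introduction

Holzhauser (2016, Chapter 6), in joint work with Krumke and Thielen, studies networks in which each edge $e$ has a *flow ratio* $\alpha_e$ that bounds its fraction of the outflow of its tail. The central objects of that work are basic flow distribution schemes. In such a scheme, all outgoing edges of a node, with at most one exception, are either closed or receive their full fraction $\alpha_e$.

There, basic schemes are the summands of decompositions and the directions of augmentations. They are also natural solutions in their own right. A plant that is operated on one basic scheme keeps every splitter at an extreme setting. If the ratios at a router equal $1/k$, a basic scheme selects $k$ outgoing links and divides the traffic equally among them. We therefore ask what is lost when only one basic scheme may be used.

Rounding each node separately to an extreme setting causes a small local error. However, it also changes the inflow of later nodes, and their own errors are proportional to that inflow. Errors can thus multiply along a path. We show that this amplification is bounded on series-parallel graphs, logarithmic on acyclic graphs (for ratios bounded away from one), and linear on graphs with cycles.

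### 1.1 Previous Work

Processing networks with exact ratios go back to Koene (1982). For the model with upper bounds, the decomposition theorem of Holzhauser (2016) implies that some basic scheme carries a fraction $1/(2m)$ of the maximum flow. The approximation schemes in that work and in (Holzhauser and Krumke, 2016) combine many basic schemes. We are not aware of any earlier study of a single one.

The closest results concern degree-constrained flows in ordinary networks with uniform node capacities. In a *confluent* flow, every node uses one outgoing edge. Chen et al. (2007) showed that making a flow to $\ell$ sinks confluent increases the congestion by a factor of at most $1+\ln\ell$, and that a logarithmic factor is necessary. Donovan et al. (2007) showed that the factor drops to $1+1/(d-1)$ if every node may use $d\ge2$ edges in arbitrary proportions. Neither result applies here, since our nodes can be forced to split their flow in prescribed proportions. Our lower bound shows that, with such nodes, spreading the flow over a fixed number of edges no longer removes the logarithm.

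Our rounding theorems have the additive form that Dinitz et al. (1999) established for single-source unsplittable flows. For unsplittable flows on series-parallel graphs, see (Majthoub Almoghrabi et al., 2024). Bamas et al. (2025) round solutions of dynamic programs under many packing constraints, but they allow different visits to a state to make different decisions, which a scheme cannot do.

We borrow several techniques. Section 4 uses pipage rounding (Ageev and Sviridenko, 2004) and pessimistic estimators (Raghavan, 1988), combined through concavity as in (Harvey and Olver, 2014). Paying for rounding errors with the decrease of a quadratic potential is familiar from discrete load balancing (Sauerwald and Sun, 2012). The lower bound was inspired by the hypergraph of sibling sets and root-leaf paths of a tree (Pach et al., 2007). Section 5 uses the heavy-light argument of Sleator and Tarjan (1983).

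### 1.2 Outline

Section 2 defines the problem, and Section 3 settles it for general graphs. Section 4 contains the main results: the rounding theorem for acyclic graphs (Theorem 4.4) and the matching lower bound (Theorem 4.8). Section 5 treats series-parallel graphs. The results are collected in Table 1.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, where parallel edges are allowed. It has a source $s$, a sink $t$, capacities $u_e>0$, and flow ratios $\alpha_e\in(0,1]$. We write $u_{\min}:=\min_e u_e$.

**Assumption 2.1:** No edge enters $s$ or leaves $t$, and $\sum_{e\in\delta^+(v)}\alpha_e\ge1$ for each $v\ne t$. ◁

**Definition 2.2 (Flow, throughput):**
For $x\colon E\to\mathbb R_{\ge0}$, the *throughput* of a node $v$ is $x(v):=\sum_{e\in\delta^+(v)}x_e$. We call $x$ a *flow* if it is conserved at all nodes other than $s$ and $t$ and if $x_e\le\alpha_e\,x(v)$ for each $e=(v,w)$. Its *value* is $\operatorname{val}(x):=x(s)$. It is *feasible* if $x\le u$. ◁

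**Definition 2.3 (Distribution, basic scheme):**
A *distribution* at $v\neq t$ is a vector $b$ on $\delta^+(v)$ with $0\le b_e\le\alpha_e$ and $\sum_e b_e=1$. An edge is *fractional* if $0<b_e<\alpha_e$, and $b$ is *basic* if at most one edge is fractional. A *(basic) scheme* $\beta$ consists of a (basic) distribution at each $v\ne t$. A flow $x$ is a *flow on* $\beta$ if $x_e=\beta_e\,x(v)$ for each $e=(v,w)$. ◁

Every flow $x$ is a flow on some scheme: set $\beta_e:=x_e/x(v)$, and take any basic distribution where $x(v)=0$. On an acyclic graph, a scheme and a value determine a unique flow. The fraction of this value on an edge $e$ is the probability that a random walk from $s$ with transition probabilities $\beta$ uses $e$.

**Definition 2.4 (Rigid node, free node, largest share):**
A node $v\ne t$ is *rigid* if $\sum_{e\in\delta^+(v)}\alpha_e=1$, and *free* otherwise. Let $\hat\alpha$ be the largest ratio of an edge that leaves a free node. The *largest share* of a flow $x$ is
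$$\Delta(x):=\max\{\alpha_e\,x(v): v\text{ free},\ e\in\delta^+(v)\}.$$
Both quantities are zero if there is no free node. ◁

A rigid node has exactly one distribution, and it is basic. Hence a flow with $\Delta(x)=0$ is already a flow on a basic scheme.

**Definition 2.5 (Gap):**
Let $F$ be the maximum value of a feasible flow, which we assume to be positive. Let $F_{\mathrm b}$ be the maximum value of a feasible flow on a basic scheme. The *gap* of the network is $F/F_{\mathrm b}$. ◁

Without a further assumption, the gap is large for a trivial reason. If $s$ and $t$ are joined by $m>k$ edges of capacity $1$ and ratio $1/k$, then $F=m$ and $F_{\mathrm b}=k$, because no edge can carry its share of the maximum flow. As is customary for unsplittable flows, we exclude this effect.

**Assumption 2.6 (No bottleneck):** There is a maximum flow $x$ with $x(v)\le u_{\min}$ for every free node $v$. ◁

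This flow satisfies $\Delta(x)\le\hat\alpha\,u_{\min}$. Rigid nodes are not restricted. In particular, a rigid source may distribute an arbitrarily large supply over the network. We use Assumption 2.6 only for statements about the gap. The rounding results, Theorems 4.4 and 5.3, do not need it.

## 3 General Graphs

On general graphs, the bound that follows from flow decomposition has the right order.

**Theorem 3.1:**
The gap is at most $2m$. For all integers $N>k\ge2$, there is a network with $4N+1$ edges, unit capacities, and $\hat\alpha=1/k$ that satisfies Assumption 2.6 and has gap at least $(N-1)/k$.

**Proof:** By Theorem 6.10 in (Holzhauser, 2016), every feasible flow is a sum of at most $2m$ flows on basic schemes. For a maximum flow, each summand is feasible and one of them has value at least $F/(2m)$.

For the lower bound, take an edge $(s,v)$ of ratio $1$. For $i=1,\dots,N$, add edges $(v,a_i)$, $(a_i,t)$, $(a_i,a_i')$, and $(a_i',a_i)$ with ratios $1/k$, $1/N$, $1-1/N$, and $1$, respectively. Only $v$ is free, and its throughput is at most $1$ in every feasible flow.

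If $(v,a_i)$ carries $\varphi$ units, conservation forces $(N-1)\varphi$ units onto both edges between $a_i$ and $a_i'$. Splitting one unit evenly at $v$ is therefore feasible. A basic scheme sends a fraction $1/k$ of the value to some $a_i$, so $F_{\mathrm b}\le k/(N-1)$. □

## 4 Acyclic Graphs

We round the nodes in reverse topological order. When a node is treated, its inflow is still the original one, and the effect of its decision on all later edges is already known. We control these effects with an estimator that contains a quadratic term. Splitting flow decreases this term, and if $\hat\alpha<1$, every basic distribution at a free node must split. We show that this decrease pays for the rounding error.

### 4.1 Rounding a Single Node

Fix a free node with outgoing edges $1,\dots,d$ and a distribution $\beta$. Assume that $\hat\alpha<1$, and let $X,\Delta>0$ satisfy $\alpha_eX\le\Delta$ for $e=1,\dots,d$. Put
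$$c:=\frac{120\,\Delta}{1-\hat\alpha},\qquad \psi(z):=z+cz^2,\tag{4.1}$$
and let $0<\lambda\le1/c$. Then $\Delta\lambda\le1/120$, and $0\le\psi'\le3$ on $[0,\lambda]$.

For a distribution $b$ and a vector $y\in[0,\lambda]^d$, define
$$Q_b(y):=\sum_e b_e\psi(y_e),\qquad \operatorname{Var}_b(y):=\sum_e b_e(y_e-b\cdot y)^2=\sum_{e<f}b_eb_f(y_e-y_f)^2 .$$
These quantities satisfy
$$\psi(b\cdot y)=Q_b(y)-c\operatorname{Var}_b(y).\tag{4.2}$$
For a partition of the $d$ edges into two parts $S$ and $T$, let
$$K_b(y):=\sum_{e\in S,\,f\in T}b_eb_f(y_e-y_f)^2 .$$
Clearly $K_b(y)\le\operatorname{Var}_b(y)$. Unlike the variance, $K_b(y)$ changes linearly when weight is shifted within one part.

**Lemma 4.1:**
A partition with $K_\beta(y)\ge\frac13\operatorname{Var}_\beta(y)$ for all $y$ can be found in $\mathcal O(d)$ time.

**Proof:** If some edge has $\beta_e\ge1/3$, let $S:=\{e\}$. Otherwise, add edges to $S$ until their total weight first reaches $1/3$. It is then at most $2/3$. In both cases $p:=\sum_{e\in S}\beta_e$ lies in $[1/3,1)$.

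Condition $\beta$ on $S$ and on $T$. Let $V_S$ and $V_T$ be the two conditional variances of $y$, and let $g$ be the difference of the two conditional means. Then
$$K_\beta(y)=p(1-p)(V_S+V_T+g^2),\qquad \operatorname{Var}_\beta(y)=pV_S+(1-p)V_T+p(1-p)g^2 .$$
We have $p\ge1/3$, and either $V_S=0$ or $1-p\ge1/3$. The claim follows by comparing terms. □

The next lemma concerns the last rounding step.

**Lemma 4.2:**
Let $b$ be a distribution with exactly two fractional edges. There is a random basic distribution $b'$, taking two values, such that for all $y\in[0,\lambda]^d$,
$$\mathbb E\exp\big(X\psi(b'\cdot y)\big)\le\exp\big(X\,(Q_b(y)-108\Delta\operatorname{Var}_b(y))\big).$$

**Proof:** Let $i$ and $j$ be the fractional edges and let $\bar\alpha:=\max\{\alpha_i,\alpha_j\}$. The vector $b+z(\mathbf 1_i-\mathbf 1_j)$ is a distribution exactly for $z\in[-z_1,z_2]$, where
$$z_1:=\min\{b_i,\alpha_j-b_j\},\qquad z_2:=\min\{b_j,\alpha_i-b_i\}.$$
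It is basic at both endpoints. Obtain $b'$ by choosing a random endpoint $z$ with $\mathbb Ez=0$. Then $|z|\le\bar\alpha$ and $\mathbb Ez^2=z_1z_2$.

Let $\sigma:=b_i+b_j$. We claim that $z_1z_2\le\bar\alpha\,b_ib_j/\sigma$. If $\sigma\le\bar\alpha$, this follows from $z_1z_2\le b_ib_j$. If $\sigma>\bar\alpha$, it follows from $z_1\le\bar\alpha-b_j\le\bar\alpha b_i/\sigma$ and $z_2\le b_j$.

Put $g:=y_i-y_j$. The terms of $i$ and $j$ alone show that $\operatorname{Var}_b(y)\ge b_ib_jg^2/\sigma$. Hence
$$g^2\,\mathbb Ez^2\le\bar\alpha\operatorname{Var}_b(y).\tag{4.3}$$
Let $U:=X(\psi(b'\cdot y)-\psi(b\cdot y))$. Since $b'\cdot y=b\cdot y+zg$, we have $|U|\le3X|zg|\le3\Delta\lambda\le1$. By (4.3), $\bar\alpha\le\hat\alpha$, and $\bar\alpha X\le\Delta$,
$$\mathbb EU=cXg^2\,\mathbb Ez^2\le c\hat\alpha X\operatorname{Var}_b(y),\qquad \mathbb EU^2\le9X^2g^2\,\mathbb Ez^2\le9\Delta X\operatorname{Var}_b(y).$$
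As $e^U\le1+U+U^2$ for $|U|\le1$, it follows that $\mathbb Ee^U\le\exp\big((c\hat\alpha+9\Delta)X\operatorname{Var}_b(y)\big)$. The lemma follows from (4.2) and $c(1-\hat\alpha)-9\Delta\ge108\Delta$. □

**Lemma 4.3:**
Let $y^1,\dots,y^N\in[0,\lambda]^d$ and $W_1,\dots,W_N\ge0$. There is a basic distribution $\beta'$ with
$$\sum_{l}W_l\exp\big(X\psi(\beta'\cdot y^l)\big)\le\sum_lW_l\exp\big(XQ_\beta(y^l)\big).\tag{4.4}$$
It can be found with $\mathcal O(dN)$ arithmetic operations and evaluations of the exponential function.

**Proof:** Fix the partition of Lemma 4.1. For a vector $y$, let $\bar y:=\beta\cdot y$ be its mean under the *initial* distribution. Define
$$\Gamma_b(y):=\sum_eb_e(\alpha_e-b_e)(y_e-\bar y)^2,\qquad \phi_y(b):=X\big(Q_b(y)-108\Delta K_b(y)\big)+36X^2\,\Gamma_b(y).$$
We have $X\Gamma_\beta(y)\le\Delta\operatorname{Var}_\beta(y)\le3\Delta K_\beta(y)$, and therefore
$$\phi_y(\beta)\le XQ_\beta(y).\tag{4.5}$$

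Let $b$ be a distribution with two fractional edges $i,j$ in the same part. We claim that $e^{\phi_y}$ is concave on the segment of distributions of the form $b+z(\mathbf 1_i-\mathbf 1_j)$. Let
$$R:=\sqrt{(y_i-\bar y)^2+(y_j-\bar y)^2},$$
so that $|y_i-y_j|\le\sqrt2R$ and $R\le\sqrt2\lambda$. On this segment:

- $Q$ is affine, with slope at most $3|y_i-y_j|$ in absolute value.
- $K$ is affine, with slope $(y_i-y_j)\sum_fb_f(y_i+y_j-2y_f)$, where $f$ runs over the other part. The absolute value of this slope is at most $2\lambda|y_i-y_j|$.
- $\Gamma''=-2R^2$. Moreover $|\Gamma'|\le(\Delta/X)R^2$, because $|\alpha_e-2b_e|\le\alpha_e$ for every distribution.

Consequently $\phi_y''=-72X^2R^2$ and
$$|\phi_y'|\le\sqrt2\,XR\,(3+216\Delta\lambda+36\Delta\lambda)\le6\sqrt2\,XR .$$
Thus $\phi_y''+(\phi_y')^2\le0$, which proves the claim.

The sum $\sum_lW_l\exp(\phi_{y^l}(b))$ is then also concave on the segment, so we can move to an endpoint without increasing it. Each such move reduces the number of fractional edges. Starting from $\beta$, at most $d$ moves lead to a distribution $b$ with at most one fractional edge in each part. By $\Gamma_b\ge0$, $K_b\le\operatorname{Var}_b$, and (4.5),
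$$\sum_lW_l\exp\big(X(Q_b(y^l)-108\Delta\operatorname{Var}_b(y^l))\big)\le\sum_lW_l\exp\big(XQ_\beta(y^l)\big).$$
If $b$ is basic, then $\beta':=b$ satisfies (4.4) by (4.2). Otherwise, the better of the two outcomes in Lemma 4.2 does.

For each $l$, we maintain $\Gamma_b(y^l)$ and the sums of $b_e(y^l_e)^r$ over each part for $r=0,1,2$. Each move then takes $\mathcal O(N)$ operations. □

### 4.2 Rounding the Network

**Theorem 4.4:**
Let $G$ be acyclic with $\hat\alpha<1$, let $x$ be a flow, and let $\varepsilon\in(0,1]$. There is a flow $x'$ on a basic scheme with $\operatorname{val}(x')=\operatorname{val}(x)$ and
$$x'_e\le(1+\varepsilon)\,x_e+\frac{120\,\Delta(x)\ln m}{(1-\hat\alpha)\,\varepsilon}\qquad\text{for all }e\in E.$$
It can be computed deterministically with $\mathcal O(m^2)$ arithmetic operations and evaluations of the exponential function.

**Proof:** We may assume that $\Delta:=\Delta(x)>0$. Define $c$ and $\psi$ by (4.1) and put $\lambda:=\varepsilon/c$. Let $\beta$ be a scheme on which $x$ is a flow, and let $v_1=s,\dots,v_n=t$ be a topological order. Add an auxiliary edge $e_0=(v_0,s)$ with $x_{e_0}:=\operatorname{val}(x)$.

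Let $C_i$ be the set of edges $(v_j,v_l)$ with $j<i\le l$. Let $E_i\subseteq E$ be the set of edges whose head is one of $v_i,\dots,v_n$.

We fix basic distributions $\beta'$ at $v_{n-1},\dots,v_1$ in this order. Suppose that they are fixed at $v_i,\dots,v_{n-1}$. For $e\in C_i$ and $f\in E_i$, let $h_f(e)$ be the probability that a walk that starts with $e$ and continues according to $\beta'$ uses $f$. In particular, $h_f(f)=1$. Define
$$\Phi_i:=\sum_{f\in E_i}\exp\Big(\sum_{e\in C_i}x_e\,\psi(\lambda h_f(e))-x_f\,\psi(\lambda)\Big).$$
We maintain the invariant $\Phi_i\le|E_i|$.

If $f$ has head $v_i$, then $f\in C_i$ and $h_f(e)=0$ for all other $e\in C_i$. The term of $f$ in $\Phi_i$ therefore equals $1$. This proves the invariant for $i=n$. For $i<n$, it remains to choose $\beta'$ at $v:=v_i$ so that the terms of the edges $f\in E_{i+1}$ in $\Phi_i$ sum to at most $\Phi_{i+1}$.

The set $C_i$ arises from $C_{i+1}$ by replacing $\delta^+(v)$ with $\delta^-(v)$. Put $X:=x(v)$, and let $y^f_e:=\lambda h_f(e)$ for $e\in\delta^+(v)$ and $f\in E_{i+1}$. The edges in $\delta^+(v)$ contribute $XQ_\beta(y^f)$ to the exponent of $f$ in $\Phi_{i+1}$. Every $e\in\delta^-(v)$ differs from $f$ and satisfies $\lambda h_f(e)=\beta'\cdot y^f$. By flow conservation, these edges contribute $X\psi(\beta'\cdot y^f)$ to the exponent of $f$ in $\Phi_i$.

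All other contributions agree. The required inequality is thus (4.4), where $W_f$ is the exponential of the common contributions. There are three cases:

- If $X=0$, every basic distribution satisfies it.
- If $v$ is rigid, then $\beta'=\beta$ satisfies it by (4.2).
- Otherwise, Lemma 4.3 provides $\beta'$.

Let $x'$ be the flow of value $\operatorname{val}(x)$ on $\beta'$, so that $x'_f=x_{e_0}h_f(e_0)$. Since $C_1=\{e_0\}$, $E_1=E$, and $\Phi_1\le m$, every edge $f$ satisfies
$$\lambda x'_f\le x_{e_0}\,\psi(\lambda h_f(e_0))\le x_f\,\psi(\lambda)+\ln m=\lambda(1+\varepsilon)x_f+\ln m .$$
Division by $\lambda$ gives the claimed bound.

For $e\neq f$, the value $h_f(e)$ depends only on $f$ and the head of $e$. If the exponents are maintained, a node with $d$ outgoing edges takes $\mathcal O(dm)$ operations, which gives $\mathcal O(m^2)$ in total. □

**Corollary 4.5:**
Let $G$ be acyclic with $\hat\alpha<1$, and let Assumption 2.6 hold. Put $\theta:=120\,\hat\alpha\ln m/(1-\hat\alpha)$. Then the gap is at most $(1+\sqrt\theta)^2$.

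**Proof:** If $\theta=0$, then either there is no free node or $m=1$, and the gap is $1$. Otherwise, apply Theorem 4.4 to the flow from Assumption 2.6. The resulting flow satisfies $x'\le(1+\varepsilon+\theta/\varepsilon)\,u$, so it becomes feasible after division by this factor. For $\varepsilon:=\min\{1,\sqrt\theta\}$, the factor is at most $(1+\sqrt\theta)^2$. □

The gap is therefore $\mathcal O(\log m)$ for every fixed $\hat\alpha<1$. If $\hat\alpha=o(1/\log m)$, one basic scheme carries almost all of the maximum flow, however deep the network is.

### 4.3 A Matching Lower Bound

Fix $k\ge2$. All free nodes in the construction have $k+1$ outgoing edges of ratio $1/k$. A basic distribution at such a node closes one edge and gives $1/k$ to each of the others.

The construction withdraws a little flow from a main line, passes it through a free node into $k+1$ stores, and returns it in portions. Along the $j$-th section of the main line, almost all of the flow that is still withheld belongs to store $j$. If a scheme leaves that store empty, the section carries more than was planned. We cannot know which store will be empty. However, whatever happens inside one section, the amount that enters it also leaves it. We can therefore recurse in all sections without interference.

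Let $M\ge2$ be an integer and put
$$\gamma:=\frac1{2k},\qquad \kappa:=\frac1{4k(k+1)}.$$
For $\mu\in(0,M]$, we define a network $N(\mu)$ with one entry and one exit that is planned for $\mu$ units of flow.

If $\mu\le1$, then $N(\mu)$ is a single edge of ratio $1$, called a *test edge*.

If $\mu>1$, let $\eta$ be the largest power of $1/2$ that does not exceed $\kappa(\mu/M)^\gamma$. For $i,j\in\{1,\dots,k+1\}$, put
$$\rho_{i,j}:=\begin{cases}\eta^{j-1}&\text{if }i=j,\\ \eta^{j}&\text{if }i\ne j,\end{cases}\qquad \sigma_j:=\frac1{k+1}\sum_i\rho_{i,j}=\frac{\eta^{j-1}+k\eta^j}{k+1}\in(0,1).$$
Also put $\rho_{i,0}:=1$ and $\rho_{i,k+2}:=0$. The sequence $\rho_{i,0},\dots,\rho_{i,k+2}$ is non-increasing, since $\rho_{i,j}\le\eta^{j-1}\le\rho_{i,j-1}$.

The network $N(\mu)$ has an entry $p$, an exit $p_{k+2}$, a node $v$, and stores $a_1,\dots,a_{k+1}$. For $j=1,\dots,k+1$, it contains a separate copy of $N(\mu-\sigma_j)$ with entry $p_j$ and exit $q_j$, called its *$j$-th section*. Its other edges are:

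- $(p,v)$ with ratio $1/\mu$ and $(p,p_1)$ with ratio $1-1/\mu$;
- $(v,a_i)$ with ratio $1/k$, for each $i$;
- $(a_i,p_j)$ with ratio $\rho_{i,j-1}-\rho_{i,j}$, for each $i$ and each $j\in\{1,\dots,k+2\}$ for which this number is positive;
- $(q_j,p_{j+1})$ with ratio $1$, for $j=1,\dots,k+1$.

The network is acyclic. The node $v$ is free, while $p$, the stores, and the nodes $q_j$ are rigid.

**Lemma 4.6:**
The recursion that defines $N(M)$ has depth at most $2(k+1)(2/\kappa)^kM$.

**Proof:** We have
$$\sigma_j\ge\frac{\eta^k}{k+1}\ge\frac{(\kappa/2)^k}{k+1}\sqrt{\mu/M}.$$
Each level of the recursion therefore decreases $\sqrt\mu$ by
$$\sqrt\mu-\sqrt{\mu-\sigma_j}\ge\frac{\sigma_j}{2\sqrt\mu}\ge\frac{(\kappa/2)^k}{2(k+1)\sqrt M}.$$
Since $\sqrt\mu$ starts at $\sqrt M$ and stays positive, the claim follows. □

Suppose that $\varphi$ units enter a copy of $N(\mu)$ with $\mu>1$ and that its node $v$ uses the distribution $b$. Store $i$ receives $\varphi b_i/\mu$ units and returns a fraction $\rho_{i,j}$ of them after the $j$-th section. The flow through the $j$-th section is thus
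$$\varphi\cdot\Big(1-\frac1\mu\sum_ib_i\,\rho_{i,j}\Big).\tag{4.6}$$

**Lemma 4.7:**
Every flow on a basic scheme in $N(M)$ sends at least half of its value over one test edge.

**Proof:** We descend through the recursion, starting from $N(M)$. In a copy of $N(\mu)$ with $\mu>1$, let $(v,a_j)$ be the closed edge and pass to the $j$-th section. By (4.6), the flow is multiplied by $1-\eta^j/\mu$.

Since $\eta^{j-1}\le(k+1)\sigma_j$ and $z^{\gamma-1}$ is decreasing in $z$,
$$\frac{\eta^j}{\mu}\le(k+1)\,\kappa\,M^{-\gamma}\mu^{\gamma-1}\sigma_j\le(k+1)\,\kappa\,M^{-\gamma}\int_{\mu-\sigma_j}^{\mu}z^{\gamma-1}\,dz .$$
The intervals of integration in successive steps lie in $[0,M]$ and do not overlap. The numbers $\eta^j/\mu$ along the descent therefore sum to at most $(k+1)\kappa/\gamma=1/2$. Hence the product of the factors $1-\eta^j/\mu$ is at least $1/2$ when the descent reaches a test edge. □

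**Theorem 4.8:**
For each $k\ge2$, there is a constant $c_k>0$ and there are arbitrarily large acyclic networks with gap at least $c_k\ln m$ that have the following properties. All capacities equal $1$, and the treewidth is at most $3k+5$. Every free node has one incoming edge and $k+1$ outgoing edges of ratio $1/k$. In particular, $\hat\alpha=1/k$ and Assumption 2.6 holds.

**Proof:** Let $s$ and $t$ be the entry and the exit of $N(M)$. Send $M$ units through the network and split evenly at every free node. By (4.6) and induction, every copy of $N(\mu)$ receives exactly $\mu$ units. Test edges and edges incident to free nodes thus carry at most $1$, and every edge carries at most $M$.

Each edge that carries more than $1$ leaves a rigid node. Replace it by $M$ parallel copies, each with $1/M$ times its ratio. This changes neither the available schemes nor their flows on the remaining edges. Give all edges capacity $1$. Then $F\ge M$, whereas $F_{\mathrm b}\le2$ by Lemma 4.7.

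Every step of the recursion creates $k+1$ sections and $\mathcal O(k^2)$ edges. By Lemma 4.6, we have $\ln m=\mathcal O(M)$ for fixed $k$, which gives the bound on the gap.

For each copy of $N(\mu)$ with $\mu>1$, put the $3k+6$ nodes $p$, $v$, $a_i$, $p_j$, $q_j$ into one bag. These bags, arranged according to the recursion, form a tree decomposition. □

The flow of value $M$ in this proof has largest share $1/k$. Hence the logarithm in Theorem 4.4 cannot be replaced by a more slowly growing function, even if $1+\varepsilon$ is replaced by an arbitrary constant.

## 5 Series-Parallel Graphs

Bounded treewidth does not prevent a logarithmic gap, but the series-parallel structure does. This section needs no restriction on the ratios.

A series-parallel graph is built from single edges by series and parallel compositions. We assume that a binary decomposition tree is given and call the subgraphs at its nodes *components*. Let $H$ be a component with source $v$. We write $I(H)$ for the set of edges of $H$ that leave $v$, and $x(H):=\sum_{e\in I(H)}x_e$ for the flow through $H$.

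**Lemma 5.1:**
Let $\beta$ be a distribution on the ordered edges $1,\dots,d$. In $\mathcal O(d)$ time, one can find a basic distribution $\beta'$ with
$$0\le\sum_{e\le i}(\beta_e-\beta'_e)\le\max_e\alpha_e\qquad\text{for }i=0,\dots,d.$$

**Proof:** Put $D_0:=0$. For $i=1,\dots,d$, set $\beta'_i:=\alpha_i$ if $D_{i-1}+\beta_i\ge\alpha_i$, and $\beta'_i:=0$ otherwise. Let $D_i:=D_{i-1}+\beta_i-\beta'_i$. In the first case $0\le D_i\le D_{i-1}$, and in the second case $0\le D_i<\alpha_i$.

If the second case never occurs, then all $D_i$ are zero and we are done. Otherwise, let $j$ be its last occurrence. Then $D_d\le\dots\le D_j<\alpha_j$. Setting $\beta'_j:=D_d$ yields a basic distribution and replaces $D_i$ by $D_i-D_d\ge0$ for $i\ge j$. □

Given a flow $x$, arrange the decomposition tree so that, at every parallel composition, the left child carries at least as much flow as the right child. Order each set $\delta^+(v)$ as its edges appear among the leaves from left to right.

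**Lemma 5.2:**
Let $H$ be a component with source $v$. Then $I(H)$ is an interval of $\delta^+(v)$. If $x(H)>x(v)/2$, it is an initial interval.

**Proof:** The edges of $H$ are consecutive leaves, which gives the first claim.

Suppose that some $e\in\delta^+(v)$ precedes them. The lowest common ancestor of $e$ and $H$ has a left child $H_1$ that contains $e$ and a right child $H_2$ that contains $H$. Both children contain an edge that leaves $v$. This is possible only for a parallel composition with source $v$. Hence $x(v)\ge x(H_1)+x(H_2)\ge2x(H_2)\ge2x(H)$. □

**Theorem 5.3:**
Let $G$ be series-parallel and let $x$ be a flow. In $\mathcal O(m)$ time, one can compute a flow $x'$ on a basic scheme with $\operatorname{val}(x')=\operatorname{val}(x)$ and
$$x'_e\le\max\{x_e+4\Delta(x),\ 10\Delta(x)\}\qquad\text{for all }e\in E.$$
Under Assumption 2.6, the gap is at most $10$.

**Proof:** We may assume that $\Delta:=\Delta(x)>0$. Let $\beta$ be a scheme on which $x$ is a flow. Apply Lemma 5.1 at every free node, using the order above. Let $x'$ be the flow of value $\operatorname{val}(x)$ on the resulting scheme. All of this takes linear time.

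Every node $v\notin\{s,t\}$ is the junction of exactly one series composition. Let $H(v)$ be the first of the two components in that composition. For every flow, the throughput of $v$ equals the flow through $H(v)$.

Fix an edge $e$. Let $H_0$ be the component that consists of $e$. Let $w_i$ be the source of $H_i$, and put $H_{i+1}:=H(w_i)$ until an index $\ell$ with $w_\ell=s$ is reached. Put $z_i:=x(H_i)$ and $z_i':=x'(H_i)$ for $i\le\ell$, and $z_{\ell+1}=z'_{\ell+1}:=\operatorname{val}(x)$. Both sequences are non-decreasing, and $z_{i+1}=x(w_i)$, $z'_{i+1}=x'(w_i)$.

Call an index $i\le\ell$ *light* if $z_i\le z_{i+1}/2$. If $z_{i+1}>0$, then
$$z'_i\le\frac{z'_{i+1}}{z_{i+1}}\cdot\begin{cases}z_i+\Delta&\text{if }i\text{ is light},\\ z_i&\text{otherwise.}\end{cases}\tag{5.1}$$
This is immediate if $w_i$ is rigid. If $w_i$ is free, Lemma 5.1 increases the weight of an interval by at most $\Delta/z_{i+1}$ and does not increase the weight of an initial interval. So (5.1) follows from Lemma 5.2.

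Consider an index $i$ with $z_i\ge\Delta$, and let $l_0<l_1<\cdots$ be the light indices that are at least $i$. Then $z_{l_q}\ge2^qz_i$, and (5.1) gives
$$\frac{z'_i}{z_i}\le P\Big(\frac{\Delta}{z_i}\Big),\qquad\text{where }P(\tau):=\prod_{q\ge0}(1+2^{-q}\tau).$$
The function $P$ is convex on $[0,1]$, with $P(0)=1$ and $P(1)\le2\cdot\frac32\cdot\frac54\cdot e^{1/4}<5$. Thus $P(\tau)\le1+4\tau$ on $[0,1]$, and
$$z'_i\le z_i+4\Delta\le5z_i.\tag{5.2}$$
If $x_e=z_0\ge\Delta$, this is the claimed bound.

Otherwise, let $i$ be the largest index with $z_i<\Delta$. We have $i\le\ell$ because $\operatorname{val}(x)\ge\Delta$. By (5.1), and by (5.2) applied to $i+1$,
$$x'_e\le z'_i\le5(z_i+\Delta)\le10\Delta .$$

Finally, the flow from Assumption 2.6 has $\Delta\le u_{\min}$. For this flow, $x'/10$ is feasible. □

## 6 Conclusion

Under the no-bottleneck assumption, the price of using one basic scheme has three different orders of growth on the three graph classes, as Table 1 shows.

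| General Graphs | Acyclic Graphs | Series-Parallel Graphs |
|---|---|---|
| **Theorem 3.1:** at most $2m$ | **Corollary 4.5:** $\mathcal O(\log m)$ for fixed $\hat\alpha<1$, and $1+o(1)$ if $\hat\alpha\log m\to0$ | **Theorem 5.3:** at most $10$ |
| **Theorem 3.1:** $\Omega(m)$ for each fixed $\hat\alpha=1/k$, $k\ge2$ | **Theorem 4.8:** $\Omega(\log m)$ for each fixed $\hat\alpha=1/k$, $k\ge2$ | |

*Table 1: The worst-case gap between a maximum flow and a maximum flow on one basic scheme, under Assumption 2.6.*

Two questions on acyclic graphs remain open. First, Theorem 4.4 does not cover free nodes with an edge of ratio $1$, since such nodes need not split their flow. A logarithmic bound for that case would unify our result with the theorem of Chen et al. (2007) on confluent flows, up to constant factors. Second, our bounds match for each fixed $k$, but not in their dependence on $k$. The coefficient of $\ln m$ is of order $1/k$ in Corollary 4.5, while our proof of Theorem 4.8 gives only $k^{-\mathcal O(k)}$.
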